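# A REWEIGHTED INTERIOR POINT METHOD FOR STATE-CONSTRAINED ELLIPTIC CONTROL WITH A RATE THAT IS POLYLOGARITHMIC IN THE LAVRENTIEV PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear-quadratic elliptic control problems with the mixed constraint $y+\lambda u\ge y_c$, short step interior point methods converge linearly in function space, but the proven rate deteriorates like a power of $\lambda$. We construct a reweighted interior point method for the Lagrange multiplier that needs only $O(\log^{10}(2/\lambda))$ steps per digit. A step consists of one solve of the unconstrained optimality system and polylogarithmically many pointwise and local operations. For Hölder continuous $y_c$, the problem with the pure state constraint is solved to accuracy $\varepsilon$ in $O(\log^{11}(1/\varepsilon))$ steps. Nothing is assumed about the active set. The results hold in two and three dimensions, without control bounds, for the Neumann problem for $-\Delta+c_0$ on a cube, and for general operators with $C^{1,1}$ leading coefficients if the constraint is imposed on an interior subdomain.

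**Key words.** interior point method, function space, state constraints, Lavrentiev regularization, iteration complexity, Lipschitz selection

**AMS subject classifications.** 90C51, 49M41, 65K15

## 1. Introduction

Prüfert, Tröltzsch and Weiser [15] proved that a short step interior point method converges linearly in function space once the state constraint $y\ge y_c$ is replaced by $y+\lambda u\ge y_c$. Their reduction factor $\sigma$ satisfies $1-\sigma=O(c_z^{-2})$, and their estimate of $c_z$ grows like a power of $1/\lambda$. Approximating the pure state constraint requires $\lambda$ to be a power of the tolerance $\varepsilon$. The resulting bound on the number of steps is therefore algebraic in $1/\varepsilon$.

Later work treated $\lambda=0$ directly. Schiela [17, 18] established convergence of barrier paths and of a pathfollowing method. Kruse and Ulbrich [10] obtained rates by means of self-concordance. A recent framework in Hilbert spaces is due to Azmi and De Marchi [1]. To our knowledge, none of these analyses gives a number of steps that is polylogarithmic in $1/\varepsilon$.

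The same difficulty appears in other methods. Iteration counts of active set strategies can grow under mesh refinement [12], and the two-level Schwarz estimate of Park [13] depends algebraically on the ratio of the mesh sizes. For obstacle problems with a graph Laplacian, a nearly linear time algorithm is known [4]. A state constraint, however, leads to an obstacle problem of fourth order, which has no comparison principle.

In this paper the algebraic dependence is removed. In the setting of Section 2 we obtain linear convergence with
$$1-\sigma\ge \frac1{c\,\log^{10}(2/\lambda)},$$
without strict complementarity or regularity of the active set.

The method differs from that of [15] in three respects:

- The barrier acts on the multiplier.
- The barrier carries a weight, which is doubled wherever an estimate of the state violates the constraint.
- The Newton corrector is replaced by a rough minimization over an $L^\infty$ trust region.

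The main new tool is a majority principle (Theorem 3.1). Roughly, if at every point most members of a family of states satisfy the constraint, then the family gives the same duality estimate as one feasible state, up to a logarithm. For second order problems one could take a pointwise median. In $H^2$ this is not possible, and we use a Lipschitz continuous centerpoint of gradients instead.

Several ingredients come from elsewhere. Doubling the weights of violated constraints is Clarkson's idea [5]. Adaptive barrier weights appear in [11], and steps with pointwise bounds in [6, 19]. Our centerpoint is built from theorems of Rado [16] and of Fefferman and Shvartsman [8]. Greedy matching along a tree of cubes is familiar from optimal transport [9]. The computation of the steps combines a multilevel splitting [2], dynamic programming with cutting planes [14], and polyhedral approximation in fixed dimension [7].

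Section 2 introduces the problem and its dual. The majority principle is proved in Section 3, and convergence of the method in Section 4. Section 5 shows how to compute the steps. Section 6 treats the pure state constraint.

## 2. Problem setting

We study the problem
$$\min\ J(u):=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|^2_{L^2(\Omega)}\tag{2.1}$$
subject to
$$Ay=u\ \text{ in }\Omega,\qquad \partial_ny+\alpha y=0\ \text{ on }\partial\Omega,\qquad y+\lambda u\ge y_c\ \text{ a.e. in }\omega.\tag{2.2}$$
As in [15], $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain, and $Ay=-\sum\partial_i(a_{ij}\partial_jy)+c_0y$ has symmetric, uniformly elliptic coefficients $a_{ij}\in C^{1,1}$. The functions $c_0,\alpha$ are bounded, nonnegative, and not both zero. Further, $y_d,y_c\in L^\infty(\Omega)$, $\nu>0$ and $0<\lambda\le1$. We always assume one of the following:

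**(A)** $\omega=\Omega$ is a cube, $A=-\Delta+c_0$, and $\alpha=0$.

**(B)** $\omega$ is a Lipschitz domain with $\bar\omega\subset\Omega$.

**Notations.** The norm and inner product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $f_\pm=\max(\pm f,0)$. The generic constant $c$ may depend on all data except $\lambda$, and $\simeq$ means equivalence up to such constants. We fix an integer $L\ge2$ with
$$2^{-L}\le\lambda .$$

The solution operator $S:u\mapsto y$ is self-adjoint and positive in $L^2(\Omega)$. It is bounded from $L^r(\Omega)$ to $C(\bar\Omega)$ for $r>N/2$, see [15, Theorem 3.1].

Let $y_0=1$ in case (A). In case (B), let $y_0\in C_c^\infty(\Omega)$ equal $1$ near $\bar\omega$. Then $u_0=Ay_0$ satisfies
$$Su_0=1,\qquad u_0\ge0\qquad\text{on }\omega.\tag{2.3}$$
Hence (2.1)–(2.2) is feasible and has a unique solution $u_\lambda$.

For $\eta\in L^2(\omega)$, extended by zero, the Lagrangian is minimized by
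$$u(\eta)=(S^2+\nu)^{-1}\big(Sy_d+(S+\lambda)\eta\big).$$
The corresponding slack on $\omega$ is
$$s(\eta)=(S+\lambda)u(\eta)-y_c=s(0)+G\eta,\qquad G\eta:=\big((S+\lambda)^2(S^2+\nu)^{-1}\eta\big)\big|_\omega .$$
Evaluating $s(\eta)$ amounts to one solve of the optimality system without inequality constraints. The dual problem is
$$\min_{\eta\ge0}\ d(\eta):=\tfrac12(G\eta,\eta)+(s(0),\eta),\tag{2.4}$$
and $d'(\eta)=s(\eta)$.

Since $G$ is coercive, (2.4) has a unique solution $\eta^*$. The slack $s^*=s(\eta^*)$ is nonnegative, $s^*\eta^*=0$, and $u(\eta^*)=u_\lambda$. Put $d^*=d(\eta^*)$ and
$$\|\xi\|_-=(G\xi,\xi)^{1/2},\qquad\|e\|_+=(G^{-1}e,e)^{1/2}.$$
For $\eta\ge0$ we have
$$d(\eta)-d^*=(s^*,\eta)+\tfrac12\|\eta-\eta^*\|_-^2\ \ge\ \tfrac\nu2\|u(\eta)-u_\lambda\|^2.\tag{2.5}$$
By duality and (2.3),
$$d(0)-d^*\le\Delta_0:=1+J(\|y_c\|_\infty u_0).$$
Finally, $G-\lambda^2/\nu$ is $S$ applied to a uniformly bounded operator. Hence
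$$\|G\xi-(\lambda^2/\nu)\xi\|_\infty\le c\|\xi\|.\tag{2.6}$$

To describe the two norms, choose coordinates in which $\Omega\subset(0,\frac12)^N$, with equality in case (A). We extend functions on $\omega$ by zero to this cube, and then evenly to the torus $\mathbb T=\mathbb R^N/\mathbb Z^N$. Let $\tilde\omega$ be the union of the reflected copies of $\omega$. On $L^2(\tilde\omega)$ define the mutually dual norms
$$|\xi|_-^2=\|\xi\|^2_{H^{-2}(\mathbb T)}+\lambda^2\|\xi\|^2,\qquad|e|_+^2=\min_{y\in H^2(\mathbb T)}\Big(\|y\|^2_{H^2}+\lambda^{-2}\|e-y\|^2_{L^2(\tilde\omega)}\Big).$$

**Lemma 2.1.** *For $\xi,e\in L^2(\omega)$ we have $\|\xi\|_-\simeq|\xi|_-$ and $\|e\|_+\simeq|e|_+$.*

*Proof.* Since $S\ge0$, we have $\|\xi\|_-^2\simeq\|S\xi\|^2+\lambda^2\|\xi\|^2$. Moreover,
$$\|S\xi\|=\sup\{(\xi,y):y\in D(A),\ \|Ay\|\le1\}.$$
In case (A), cosine expansion identifies $D(A)$ with the even functions in $H^2(\mathbb T)$, with equivalent norms. In case (B), multiplication by $y_0$ maps each of these two spaces boundedly into the other, by interior regularity. It does not change values on $\omega$.

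Symmetrization does not increase any of the norms on $\mathbb T$, so even functions need only be tested against even functions. Thus $\|S\xi\|\simeq\|\xi\|_{H^{-2}(\mathbb T)}$. The second equivalence follows by duality. ∎

## 3. A majority principle

We write $\operatorname{avg}_t$ for the mean over $t=1,\dots,T$, and set
$$\delta_0=\frac1{8(N2^N+1)}.$$
The following theorem is proved at the end of the section.

**Theorem 3.1.** *Let $\xi,s,s_1,\dots,s_T\in L^2(\omega)$. Suppose that for almost every $x$ with $\xi(x)>0$, the inequality $s_t(x)\ge0$ holds for at least $(1-\delta_0)T$ indices $t$. Then*
$$-(s,\xi)\le c\,\operatorname{avg}_t\Big[(|s_t|,\xi_-)+L\,\|\xi\|_-\|s_t-s\|_+\Big],\tag{3.1}$$
*with $c$ independent of $T$.*

If every $s_t$ is nonnegative, (3.1) is immediate. The theorem allows each $s_t$ to be negative on its own set, however large $\xi_+$ is there.

We first construct the substitute for the median. It rests on two known results.

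*Centerpoint theorem* [16]. For $n$ points of $\mathbb R^m$, counted with multiplicity, there is a point $z$ such that every closed half-space containing $z$ contains at least $n/(m+1)$ of them.

*Finiteness principle* [8]. Let $K$ assign a nonempty compact convex subset of $\mathbb R^N$ to each point of a metric space. Suppose that its restriction to any set of at most $2^N$ points has a selection with Lipschitz constant $\ell$. Then $K$ has a selection with Lipschitz constant $\gamma_N\ell$, where $\gamma_N$ depends only on $N$.

**Lemma 3.2.** *For every $T$ there is a map $Z:(\mathbb R^N)^T\to\mathbb R^N$ with the following properties.*

(i) *Every closed half-space containing at least $(1-2\delta_0)T$ of the points $p_1,\dots,p_T$ contains $Z(p)$. In particular, $Z(0)=0$.*

(ii) *$|Z(p)-Z(p')|\le c\operatorname{avg}_t|p_t-p'_t|$, where $c$ depends only on $N$.*

*Proof.* Let $K(p)$ be the intersection of the half-spaces in (i). It is a closed convex subset of the convex hull of the $p_t$. We use the metric $\operatorname{dist}(p,p')=\operatorname{avg}_t|p_t-p_t'|$.

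Take $k=2^N$ tuples $p^1,\dots,p^k$. By Markov's inequality, at least $T/2$ indices $t$ satisfy
$$|p^i_t-p^j_t|\le k^2\operatorname{dist}(p^i,p^j)\qquad\text{for all }i,j.$$
Let $(z^1,\dots,z^k)$ be a centerpoint of the corresponding points $(p_t^1,\dots,p_t^k)\in\mathbb R^{Nk}$. It lies in their convex hull, so $|z^i-z^j|\le k^2\operatorname{dist}(p^i,p^j)$.

A closed half-space that misses $z^i$ is disjoint from some closed half-space containing $z^i$. It therefore misses at least $T/(2(Nk+1))>2\delta_0T$ of the points $p^i_t$. Hence $z^i\in K(p^i)$. Thus the sets $K(p)$ are nonempty and the finiteness principle applies. ∎

The map $Z$ is used only in the analysis.

Next we set up a multilevel decomposition. Let $B$ be the centered tensor product cubic B-spline. For $0\le j\le L$ and $a\in\mathbb Z^N$ put
$$h_j=2^{-j},\qquad x_{j,a}=h_ja,\qquad B_{j,a}(x)=B(2^jx-a),\qquad Q_{j,a}=\operatorname{supp}B_{j,a}.$$
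On each level, the $B_{j,a}$ form a nonnegative partition of unity. They satisfy
$$B_{j,a}=\sum_bm_{b-2a}B_{j+1,b},\qquad m_b\ge0,\qquad\sum_am_{b-2a}=1,\qquad\sum_bm_b=2^N.\tag{3.2}$$
If $m_{b-2a}>0$, we call $(j+1,b)$ a child of $(j,a)$. In this case $Q_{j+1,b}\subset Q_{j,a}$. A primed sum $\sum'_a$ extends over one period, $a\in\{0,\dots,2^j-1\}^N$.

On the space of affine functions we use the norm
$$|P|_{j,a}=h_j^{-2}\|P\|_{L^2(Q_{j,a})}.$$
The dual norm is denoted by the same symbol.

**Lemma 3.3.** *The following estimates hold on every level $j$.*

(i) *For a periodic family of affine functions $D_a$,*
$$\Big\|\sum_aB_{j,a}D_a\Big\|_{H^2(\mathbb T)}^2\le c{\sum_a}'|D_a|_{j,a}^2 .$$

(ii) *For $\xi\in L^2(\mathbb T)$, the functionals $F_{j,a}(P)=\int B_{j,a}\xi P$ satisfy $\sum_a'|F_{j,a}|_{j,a}^2\le c\|\xi\|^2_{H^{-2}}$.*

(iii) *Let $P_{j,a}$ be the $L^2(Q_{j,a})$-projection of $y\in H^2(\mathbb T)$ onto the affine functions. Then*
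$${\sum_a}'h_j^{-4}\|y-P_{j,a}\|^2_{L^2(Q_{j,a})}+{\sum_a}'\sum_bm_{b-2a}|P_{j+1,b}-P_{j,a}|_{j+1,b}^2\le c\|y\|_{H^2}^2,$$
*where the second sum is omitted for $j=L$. Moreover, $|P_{0,0}|_{0,0}\le c\|y\|$.*

*Proof.* Part (i) follows from inverse estimates and the bounded overlap of the cubes. Part (ii) is dual to (i). Part (iii) follows from the Bramble–Hilbert lemma and the triangle inequality. ∎

*Proof of Theorem 3.1.* We pair the positive and negative parts of $\xi$ along a tree. Each pair gives a linear inequality that most local gradients satisfy, and we apply $Z$ to these gradients.

All functions are extended periodically. By Lemma 2.1, for $e_t=s_t-s$ there is $y_t\in H^2(\mathbb T)$ with
$$\|y_t\|_{H^2}+\lambda^{-1}\|e_t-y_t\|_{L^2(\tilde\omega)}\le c\|e_t\|_+.\tag{3.3}$$

(i) *The tree.* Its vertices are the chains $v=(a_0,\dots,a_j)$ of successive children, with $a_0=0$ and $j\le L$. The parent of $v$ is denoted by $v'$, and the root by $o$. Put
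$$m_v=\prod_{i<j}m_{a_{i+1}-2a_i},\qquad \varphi_v=m_vB_{j,a_j}.$$
For $j<L$, the function $\varphi_v$ is the sum of the corresponding functions of the children of $v$. For periodic $f$ we have $\int\varphi_of=\int_{\mathbb T}f$. Induction using (3.2) shows that
$$\sum_{v\text{ on level }j}m_vf_{a_j}={\sum_a}'f_a$$
for every $2^j$-periodic sequence $f$.

Attach to $v$ the objects $Q_v$, $x_v$, $|\cdot|_v$, $F_v$ of its last node, and the projections $P^t_v$ of $y_t$. Put $P^t_{o'}=0$. By Lemma 3.3 and the Cauchy–Schwarz inequality on each level,
$$E_t:=\sum_vm_v|F_v|_v\,|P^t_v-P^t_{v'}|_v\le cL\|\xi\|_-\|e_t\|_+ .\tag{3.4}$$

(ii) *The matching.* Proceeding from the leaves to the root, each vertex receives two nonnegative measures $\zeta_v^\pm$ on $Q_v$. A leaf receives $\varphi_v\xi_\pm\,dx$.

Scale down the heavier of the two measures to obtain $\pi_v^\pm\le\zeta_v^\pm$ of equal mass. Let $\pi_v(dx,dx')$ be a coupling of $\pi_v^+$ and $\pi_v^-$. The remainder
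$$r_v=(\zeta_v^+-\pi_v^+)-(\zeta_v^--\pi_v^-)$$
has one sign. The parent receives the sum of the positive parts and the sum of the negative parts of its children's remainders.

Write $w\succeq v$ if $w$ lies in the subtree of $v$. By construction,
$$\varphi_v\xi=r_v+\sum_{w\succeq v}(\pi_w^+-\pi_w^-),\qquad\varphi_o\xi_\pm=(r_o)_\pm+\sum_w\pi_w^\pm.\tag{3.5}$$
Since $r_v$ has one sign, its total variation is $m_v|F_v(1)|$. Hence, for every affine $P$,
$$\int|P|\,d|r_v|\le c\,m_v|F_v|_v|P|_v.\tag{3.6}$$
Put $n_v=\int(x-x')\,d\pi_v$ and $\bar n_v=\sum_{w\succeq v}n_w$. Testing the first identity in (3.5) with the components of $x-x_v$, and using (3.6) and an inverse estimate, gives
$$|\bar n_v|\,|\nabla P|\le c\,m_v|F_v|_v|P|_v.\tag{3.7}$$

(iii) *The linearization error.* Let
$$R_t=\sum_v\int|e_t-P_v^t|\,d(\pi_v^++\pi_v^-)+\int|e_t|\,d|r_o|.$$
The mass that travels from $v$ to $v'$ is $|r_v|$. Applying the triangle inequality along each edge therefore yields
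$$R_t\le\sum_{v\text{ leaf}}\int\varphi_v|\xi|\,|e_t-P_v^t|+\sum_v\int|P^t_v-P^t_{v'}|\,d|r_v| .$$
By (3.3) and Lemma 3.3(iii), the first sum is at most $c(\lambda+h_L^2)\|\xi\|\,\|e_t\|_+$. By (3.6), the second is at most $cE_t$. Since $h_L\le\lambda$, we obtain
$$R_t\le cL\|\xi\|_-\|e_t\|_+.\tag{3.8}$$

(iv) *Application of the centerpoint.* Put $p_v=Z(\nabla P_v^1,\dots,\nabla P_v^T)$ and $p_{o'}=0$. Whenever $s_t(x)\ge0$, we have
$$s(x')-s(x)\le\nabla P_v^t\cdot(x-x')+k_t(x,x'),$$
where
$$k_t(x,x')=|s_t(x')|+|e_t-P_v^t|(x)+|e_t-P_v^t|(x').$$
By (3.5) and the hypothesis, for $\pi_v$-almost every $(x,x')$ this inequality holds for at least $(1-\delta_0)T$ indices. Also, $k_t\le\delta_0^{-1}\operatorname{avg}_tk_t$ for at least $(1-\delta_0)T$ indices. Lemma 3.2(i) now gives
$$s(x')-s(x)\le p_v\cdot(x-x')+\delta_0^{-1}\operatorname{avg}_tk_t(x,x').\tag{3.9}$$

For the remainder at the root, we use $-s\le2\operatorname{avg}_t|e_t|$ where $\xi>0$, and $s\le\operatorname{avg}_t(|s_t|+|e_t|)$ where $\xi<0$. Integrating (3.9), summing over $v$ and using (3.5), we find
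$$-\int_{\mathbb T}s\xi\le\sum_vp_v\cdot n_v+c\operatorname{avg}_t\big[(|s_t|,\xi_-)+R_t\big].$$
Summation by parts, Lemma 3.2(ii) and (3.7) give
$$\sum_vp_v\cdot n_v=\sum_v(p_v-p_{v'})\cdot\bar n_v\le c\operatorname{avg}_tE_t .$$
Together with (3.4) and (3.8), this proves (3.1). ∎

## 4. Convergence of a reweighted interior point method

For $\mu>0$ and a positive weight $w$ with $\int_\omega w=1$, consider the barrier functional
$$\Phi_w(\eta)=d(\eta)-\mu\int_\omega w\ln\eta .$$
Its gradient is $g=s(\eta)-\mu w/\eta$. A step approximately solves the trust region problem
$$\min_{|\xi|\le\eta}\ q(\xi):=(g,\xi)+\tfrac12\|\xi\|_-^2.\tag{4.1}$$
The dual of (4.1) is the minimization of
$$q^*(e):=\int_\omega\eta\,|g+e|+\tfrac12\|e\|_+^2 .$$
Given $\kappa\ge1$, we call $(\xi,e)$ a *$\kappa$-step with tolerance $\vartheta$* if it comes with a number $\bar q$ such that
$$|\xi|\le\eta,\qquad q^*(e)\le\bar q\le-\kappa\,q(\xi)+\vartheta.\tag{4.2}$$
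The exact solution of (4.1), with $e=G\xi$, is a $1$-step. Section 5 computes steps with $\kappa=cL^2$, so (4.1) never has to be solved accurately.

The parameters of the method are
$$\delta=\frac{\delta_0}4,\quad\tau=\frac\delta{4\kappa},\quad T=\lceil c_1L\rceil,\quad\theta=\frac{\tau^2}{c_2L},\quad M=c_3(\kappa^2L+L^3),$$
where $c_1,c_2,c_3\ge2$ are constants.

**Algorithm 4.1.** Set $\hat\eta=0$ and $\Delta=\Delta_0$. Repeat the following cycle.

**(S0)** Put $\mu=\Delta/M$, $\hat s=s(\hat\eta)$, and
$$\rho=\big|\min(\hat\eta,\nu\hat s/\lambda^2)\big|+\sqrt\Delta,\qquad w_1=\frac{\rho^2}{\|\rho\|^2},\qquad z=\hat\eta+\frac{\mu w_1}{|\hat s|+\rho}.$$
Set $t=1$ and $\eta=z$.

**(S1)** If $d\big(\frac12(\eta+\hat\eta)\big)\le d(\hat\eta)-L\mu$, replace $\hat\eta$ by $\frac12(\eta+\hat\eta)$ and end the cycle.

**(S2)** Compute a $\kappa$-step with tolerance $\delta\mu/2$ for $g=s(\eta)-\mu w_t/\eta$.

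**(S3)** If $\bar q>\delta\mu$, replace $\eta$ by $(1-\theta)(\eta+\tau\xi)+\theta z$ and go to (S1).

**(S4)** Put $s_t=s(\eta)+e$. Obtain $w_{t+1}$ by doubling $w_t$ on $\{s_t<0\}$ and normalizing its integral to one. If $t<T$, increase $t$ by one, set $\eta=z$ and go to (S1). Otherwise halve $\Delta$ and end the cycle.

We count each passage through (S1) as one step. Since $s$ is affine, a step requires only one new evaluation of $s$. By (2.6), each iterate $\eta$ is bounded and bounded away from zero.

Our main result follows. Its proof is given after two lemmas.

**Theorem 4.2.** *Assume* (A) *or* (B). *There are constants $c_1,c_2,c_3,L_0,c$, independent of $\lambda$, with the following property. Let $L\ge L_0$, $2^{-L}\le\lambda\le1$ and $1\le\kappa\le2^L$. Then Algorithm 4.1 maintains*
$$d(\hat\eta)-d^*\le\Delta,\tag{4.3}$$
*and it halves $\Delta$ at least once in every*
$$n=c\,\kappa^2L^2(\kappa^2+L^2)$$
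*steps. In particular, after $k$ steps,*
$$\|u(\hat\eta)-u_\lambda\|\le c\,\sigma^{k/2},\qquad\sigma=2^{-1/n}.$$

Thus $n=O(L^4)$ for exact steps, and $n=O(L^{10})$ for the steps of Section 5.

The constants are chosen in the order $c_1,c_2,c_3,L_0$. The last is taken so large that $M\le8^L$. In the estimates below, $c$ does not depend on $c_3$.

Consider a cycle that starts with (4.3), and put $\xi^*=\eta^*-\hat\eta$. By (2.5) and Lemma 2.1,
$$\|\xi^*\|_-+\lambda\|\xi^*\|+\|\hat s-s^*\|\le c\sqrt\Delta.\tag{4.4}$$
The first lemma shows that the relevant ranges of the weights and multipliers depend on $\lambda$, but not on $\Delta$.

**Lemma 4.3.** *We have*
$$|\xi^*|\le c\lambda^{-3}\rho\ \text{ a.e.},\qquad\|\rho\|\le c\lambda^{-3}\sqrt\Delta.\tag{4.5}$$
*For every iterate $\eta$ of the cycle, with $Y=d(\eta)-d(\hat\eta)$,*
$$\Phi_{w_t}(z)-\Phi_{w_t}(\eta)\le cL\mu-Y+\tfrac12Y_+.\tag{4.6}$$
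*The constant in (4.6) depends on $c_1$, but not on $c_2$.*

*Proof.* Put $\Pi(\eta)=(\eta-\nu s(\eta)/\lambda^2)_+$. Then $\Pi(\eta^*)=\eta^*$, and
$$r:=\min(\hat\eta,\nu\hat s/\lambda^2)=\hat\eta-\Pi(\hat\eta).$$
By (2.6) and (4.4),
$$|r+\xi^*|=|\Pi(\eta^*)-\Pi(\hat\eta)|\le c\lambda^{-2}\|\xi^*\|\le c\lambda^{-3}\sqrt\Delta .$$
This gives (4.5).

The function $f=z-\hat\eta$ satisfies $(\hat s,f)\le\mu$ and $\|f\|\le\mu/\|\rho\|\le c\mu/\sqrt\Delta$. Hence
$$d(z)\le d(\hat\eta)+c\mu .\tag{4.7}$$
Next, (2.5) and (4.3) give
$$(s^*,\eta)\le\Delta+Y_+,\qquad\|\eta-\hat\eta\|\le c\lambda^{-1}(\Delta+Y_+)^{1/2}.$$
Using $|\hat s|\le s^*+|\hat s-s^*|$, (4.4) and (4.5), we obtain
$$\int(\eta-\hat\eta)_+(|\hat s|+\rho)\le c\lambda^{-4}(\Delta+Y_+).$$
Now $\eta/z\le1+(\eta-\hat\eta)_+/f$ and $w_t\le2^Tw_1$. Jensen's inequality yields
$$\int w_t\ln\frac\eta z\le\ln\Big(1+c\,2^T\lambda^{-4}\frac{\Delta+Y_+}\mu\Big)\le cL+\frac{Y_+}\Delta ,$$
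where we used $\Delta/\mu\le8^L$. Multiply by $\mu\le\Delta/2$ and combine with (4.7) to obtain (4.6). ∎

**Lemma 4.4.** *Let $c_2$ be sufficiently large. For each $t$, after at most $c\kappa^2L$ steps the cycle either ends in* (S1) *or reaches* (S4). *In the latter case,*
$$\int_{\{s_t<0\}}w_t\le\delta,\qquad(\hat\eta,|s_t|)\le c\kappa^2L\mu,\qquad\|s_t-\hat s\|_+^2\le cL\mu.\tag{4.8}$$

*Proof.* Put $\Gamma(\eta)=\Phi_{w_t}(z)-\Phi_{w_t}(\eta)$, so that initially $\Gamma=0$. Suppose that $\Gamma(\eta)\ge0$ and that the test in (S1) fails. Then
$$-L\mu<d\big(\tfrac12(\eta+\hat\eta)\big)-d(\hat\eta)=\tfrac12Y-\tfrac18\|\eta-\hat\eta\|_-^2 .$$
In particular, $Y>-2L\mu$. On the other hand, (4.6) gives $Y\le cL\mu$. Therefore
$$\Gamma(\eta)\le c_4L\mu,\qquad\|\eta-\hat\eta\|_-^2\le cL\mu,\tag{4.9}$$
with $c_4\ge1$ independent of $c_2$. We choose $c_2=4c_4$.

If $\bar q>\delta\mu$, then (4.2) gives $q(\xi)\le-\delta\mu/(2\kappa)=-2\tau\mu$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$,
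$$\Phi_{w_t}(\eta+\tau\xi)\le\Phi_{w_t}(\eta)+\tau q(\xi)+\tau^2\mu\le\Phi_{w_t}(\eta)-\tau^2\mu .$$
By convexity, (4.9) and the choice of $\theta$, the next iterate $\eta^+$ satisfies
$$\Gamma(\eta^+)\ge(1-\theta)\big(\Gamma(\eta)+\tau^2\mu\big)\ge\Gamma(\eta)+\tfrac12\tau^2\mu .$$
Thus $\Gamma$ stays nonnegative, and (4.9) bounds the number of steps by $cL/\tau^2$.

In (S4) we have $q^*(e)\le\delta\mu$, that is,
$$\int|\eta s_t-\mu w_t|+\tfrac12\|e\|_+^2\le\delta\mu .$$
The first inequality of (4.8) follows at once. We also get $(\eta,|s_t|)\le2\mu$, which gives the second because $\eta\ge\theta z\ge\theta\hat\eta$. The third follows from $s_t-\hat s=G(\eta-\hat\eta)+e$ and (4.9). ∎

*Proof of Theorem 4.2.* A cycle that ends in (S1) decreases $d(\hat\eta)$ and so preserves (4.3). For a cycle that ends in (S4), we must show that $d(\hat\eta)-d^*\le\Delta/2$.

(i) *Frequent violations occur only on a negligible set.* Let $k(x)$ be the number of indices $t$ with $s_t(x)<0$, and put $E=\{k>\delta_0T\}$. By (4.8), each doubling increases the total weight by a factor of at most $1+\delta$. Hence $\int w_12^{k}\le\mathrm e^{\delta T}$, and
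$$\int_Ew_1\le\mathrm e^{\delta T}2^{-\delta_0T}\le\mathrm e^{-\delta T}.$$
By (4.5), the function $\xi^E=\chi_E\,\xi^*_+$ satisfies
$$\|\xi^E\|\le c\lambda^{-6}\mathrm e^{-\delta T/2}\sqrt\Delta .$$
Also $\|\hat s_-\|\le c\sqrt\Delta$ by (4.4). The constants here do not depend on $c_1$. For $c_1$ large we therefore have
$$\|\xi^E\|_-\le\sqrt\Delta,\qquad-(\hat s,\xi^E)\le\Delta/4 .$$

(ii) *The duality estimate.* The function $\xi=\xi^*-\xi^E$ satisfies the hypothesis of Theorem 3.1. Moreover, $\xi_-\le\hat\eta$ and $\|\xi\|_-\le c\sqrt\Delta$. Convexity of $d$, (3.1) with $s=\hat s$, and (4.8) give
$$d(\hat\eta)-d^*\le-(\hat s,\xi^*)\le\frac\Delta4+c\Big(\kappa^2L\mu+L\sqrt{\Delta L\mu}\Big)\le\Delta\Big(\frac14+\frac c{c_3}+\frac c{\sqrt{c_3}}\Big).$$
For $c_3$ large this is at most $\Delta/2$. Thus (4.3) holds throughout.

(iii) *Counting the steps.* While $\Delta$ is unchanged, each cycle ending in (S1) reduces $d(\hat\eta)$ by at least $L\Delta/M$. By (4.3), there are at most $M/L$ such cycles. By Lemma 4.4, each cycle has at most $cT\kappa^2L$ steps. This gives the stated value of $n$. The error estimate follows from (2.5). ∎

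## 5. Computation of the steps

It remains to show that the steps are cheap. By a *local operation* we mean one of the following:

- an arithmetic operation or comparison, applied pointwise to functions;
- integration of a function over $\omega$ or against the splines $B_{L,a}$;
- formation of a spline or a piecewise constant function from nodal data, or reflection of a function in a coordinate plane;
- one arithmetic operation or comparison at every node of one level, using only data of that node, its parents and its children.

These are the operations of a multigrid sweep. In particular, no global finite dimensional optimization problem is solved at no charge.

**Theorem 5.1.** *Assume* (A) *or* (B). *Let $\Lambda\ge2^L$ be a bound for $\|\eta\|_\infty$, $\|g\|_\infty$ and $1/\vartheta$. A $\kappa$-step with $\kappa=cL^2$ and tolerance $\vartheta$ can be computed by $(\log\Lambda)^{O(1)}$ local operations.*

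The symmetry of the trust region is essential here. It leads to convex functions $V$ with
$$V(2P-P')\le C\,\big(V(P)+V(P')\big)\qquad\text{for all }P,P'.\tag{5.1}$$
Such functions are well approximated by few tangents.

**Lemma 5.2.** *Let $V:\mathbb R^m\to[v_0,\infty)$, $v_0>0$, be convex and differentiable, and let it satisfy (5.1). Suppose that $|\ell(0)|\le v_1$ for all tangents $\ell$ of $V$. Let $0<\epsilon<1$, and let $P_1,\dots,P_n$ be points whose tangents satisfy*
$$\ell_i(P_k)<(1-\epsilon)V(P_k)\qquad\text{for }i<k .$$
*Then $n\le c\,\epsilon^{-m}\log\big(2v_1/(v_0\epsilon)\big)$, where $c$ depends only on $m$ and $C$.*

*Proof.* Let $F_i$ be the linear part of $\ell_i$. First consider the set $\mathcal P$ of those points with $v\le V(P_i)\le2v$, for a given $v$. By (5.1) and convexity,
$$V(P+P'-P'')\le4Cv\qquad\text{for }P,P',P''\in\mathcal P.$$
Use the norm with unit ball $\operatorname{conv}(\mathcal P-\mathcal P)$ on the span of this set. The corresponding $F_i$ then have norm at most $4Cv$. For two points of $\mathcal P$ with $i<k$,
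$$\epsilon v<V(P_k)-\ell_i(P_k)\le(F_k-F_i)(P_k-P_i).$$
Thus $\mathcal P$ is $\epsilon/(8C)$-separated and has diameter at most one. Comparing volumes gives $\#\mathcal P\le c\epsilon^{-m}$. We apply this to dyadic values of $v$ between $v_0$ and $4v_1/\epsilon$.

For the remaining points, $V(P_i)\ge4v_1/\epsilon$. Put $X_i=P_i/V(P_i)$. For $i<k$ we have
$$F_iX_i\ge1-\epsilon/4,\qquad F_iX_k<1-3\epsilon/4 .$$
So the $X_i$ are $\epsilon/2$-separated in the seminorm $\max_i|F_iX|$. They are also bounded in it, because
$$\pm F_iP_k\le V(\pm P_k)+v_1,\qquad V(-P_k)\le C\big(v_1+V(P_k)\big).$$
Hence there are at most $c\epsilon^{-m}$ of them. ∎

*Proof of Theorem 5.1.* We extend $\eta$ and $g$ to $\mathbb T$. Let $\vartheta_0=\min(1,\vartheta/(c_5L))$, with $c_5$ fixed at the end. Enlarging $\Lambda$ by a factor of at most $cL$, we may assume $\vartheta_0\ge1/\Lambda$.

(i) *Value functions.* Define
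$$\psi_x(t)=\min_{r\in\mathbb R}\Big(\eta(x)|t+r|+\frac{r^2}{2\lambda^2}\Big)=\max_{|\xi|\le\eta(x)}\Big(\xi t-\frac{\lambda^2\xi^2}2\Big),$$
$$\phi_a(t)=\int B_{L,a}(x)\big(\psi_x(g(x)+t)+\vartheta_0\big)\,dx .$$
For affine functions $P$, define recursively
$$\begin{aligned}
W_{L,a}(P)&=\phi_a(P(x_{L,a})),\\
V_{j,a}(P)&=\min_{D\text{ affine}}\big(\tfrac12|D|_{j,a}^2+W_{j,a}(P+D)\big),\\
W_{j,a}(P)&=\sum_bm_{b-2a}V_{j+1,b}(P)\qquad(j<L).
\end{aligned}\tag{5.2}$$
These are convex functions of $N+1$ variables, bounded below by $\vartheta_0h_j^N$.

The function $\psi_x$ is even and convex, and $\psi_x(3t)\le9\psi_x(t)$. It therefore satisfies (5.1) with $C=6$. So does a squared norm. The property is preserved by affine substitution, summation and partial minimization. Hence it holds for $\phi_a$ and all functions in (5.2).

(ii) *Tables on the finest level.* The function $\phi_a$ has Lipschitz constant at most $\Lambda h_L^N$. It has a minimizer in $[-\Lambda,\Lambda]$ and is affine on both sides of $[-2\Lambda,2\Lambda]$.

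By bisection, find $t^\circ\in[-\Lambda,\Lambda]$ within $\iota=\vartheta_0/(4\Lambda)$ of a minimizer. Let $\hat\phi_a$ be the maximum of the tangents at $t^\circ$ and at $t^\circ\pm2^i\iota$, $0\le i\le I$. Here $I$ is minimal with $2^I\iota\ge3\Lambda$. Then
$$\phi_a/18\le\hat\phi_a\le\phi_a .\tag{5.3}$$
For $|t-t^\circ|\le\iota$, this follows from the Lipschitz bound. Between $t_i=t^\circ+2^i\iota$ and $t_{i+1}=2t_i-t^\circ$, the function is nondecreasing, and
$$\phi_a(t)\le6\big(\phi_a(t_i)+\phi_a(t^\circ)\big)\le18\phi_a(t_i)\le18\hat\phi_a(t).$$
Beyond $t_I$ the approximation is exact. The other side is treated in the same way.

The nodes split into $4^N$ classes with nonoverlapping cubes. Therefore all these tables together cost $O(\log\Lambda)$ local operations.

(iii) *The sweep from fine to coarse.* We run (5.2) with tables in place of the exact functions. Let $\hat W_{j,a}$ be formed from $\hat\phi_a$ or from the $\hat V_{j+1,b}$. Let $\tilde V_{j,a}$ be obtained from $\hat W_{j,a}$ by the minimization over $D$.

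Build $\hat V_{j,a}$ as a maximum of tangents of $\tilde V_{j,a}$. As long as there is a point where the current maximum is below $(1-1/L)\tilde V_{j,a}$, add the tangent at that point. By (5.3) and induction,
$$V_{j,a}/c\le\hat V_{j,a}\le\tilde V_{j,a}\le V_{j,a}.$$
Thus $\tilde V_{j,a}$ satisfies (5.1) with a uniform constant.

Every tangent $\ell$ of $\tilde V_{j,a}$ has the form
$$\ell(P)=\min_D\big(\tfrac12|D|_{j,a}^2+\ell^\circ(P+D)\big)=\ell^\circ(P)-\tfrac12|F|_{j,a}^2,\tag{5.4}$$
where $\ell^\circ$ supports $\hat W_{j,a}$ and has linear part $F$. For $j<L$, the sum rule for subdifferentials gives $\ell^\circ=\sum_bm_{b-2a}\ell_b$, where each $\ell_b$ is a convex combination of the tangents stored at the child $b$. For $j=L$, $\ell^\circ$ is a convex combination of the stored tangents of $\phi_a$. We store these coefficients together with $\ell$.

Induction using (3.2) gives $|F(P)|\le\Lambda h_j^N\sup_{Q_{j,a}}|P|$. Hence $|F|_{j,a}^2\le c\Lambda^2h_j^{N+4}$, and then $|\ell(0)|\le c\Lambda^2h_j^N$. By Lemma 5.2, each table has at most $cL^{N+1}\log\Lambda$ entries.

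The work at one node is polynomial in this number, since the dimension $N+1$ and the number of children are fixed. Indeed, $\mathbb R^{N+1}$ splits into polynomially many polyhedra on which $\tilde V_{j,a}$ is quadratic and the current maximum is affine. On each of them we must decide whether a convex quadratic is positive somewhere. This is done by inspecting the points and rays that generate the polyhedron. The coefficients in (5.4) are found by enumeration, using Carathéodory's theorem.

Put $\bar V=\hat V_{0,0}(0)$. Two sweeps from coarse to fine now produce $e$ and $\xi$.

(iv) *Construction of $e$.* Set $\bar P_{0,0}=0$. Let $D_{j,a}$ attain the minimum defining $\tilde V_{j,a}(\bar P_{j,a})$, and put
$$\hat P_{j,a}=\bar P_{j,a}+D_{j,a},\qquad\bar P_{j+1,b}=\sum_am_{b-2a}\hat P_{j,a}.$$
All families are extended periodically. Convexity gives
$${\sum_b}'\Big(\tfrac12|D_{j+1,b}|_{j+1,b}^2+\hat W_{j+1,b}(\hat P_{j+1,b})\Big)\le(1-1/L)^{-1}{\sum_a}'\hat W_{j,a}(\hat P_{j,a}).$$
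Iterating and using (5.3), we obtain
$$\sum_j{\sum_a}'|D_{j,a}|_{j,a}^2+{\sum_a}'\phi_a\big(\hat P_{L,a}(x_{L,a})\big)\le c\bar V.\tag{5.5}$$
Define
$$y=\sum_aB_{L,a}\hat P_{L,a}=\sum_{j,a}B_{j,a}D_{j,a},\qquad\tilde y=\sum_aB_{L,a}\hat P_{L,a}(x_{L,a}).$$
Lemma 3.3(i) gives $\|y\|_{H^2}^2\le cL\bar V$.

By (3.2), averaging over parents does not increase $\sum_a'h_j^N|\nabla P_a|^2$. Also $h_j^N|\nabla D|^2\le ch_j^2|D|_{j,a}^2$. Hence $\sum_a'h_L^N|\nabla\hat P_{L,a}|^2\le c\bar V$, and
$$\|y-\tilde y\|^2\le ch_L^2\bar V\le c\lambda^2\bar V .$$

Let $r(x)$ attain the minimum defining $\psi_x(g(x)+\tilde y(x))$, and put $e=\tilde y+r$. Jensen's inequality and (5.5) give
$$\int\eta|g+e|+\frac{\|r\|^2}{2\lambda^2}\le c\bar V.$$
It follows that $|e|_+^2\le cL\bar V$. After symmetrizing $e$, Lemma 2.1 yields
$$q^*(e)\le c_6L\bar V.\tag{5.6}$$

(v) *Construction of $\xi$.* We assign probability weights to the tangents stored at each node. At the root, all weight goes to a tangent with $\ell(0)=\bar V$. A node $(j,a)$ passes its weights to its child $b$ through the coefficients stored in (iii), multiplied by $m_{b-2a}$. By (3.2), the weights arriving at each node again sum to one. In the end we obtain weights on the stored tangents of each $\phi_a$.

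The tangent of $\phi_a$ at $\bar t$ is
$$t\mapsto\int B_{L,a}\Big(\zeta(g+t)-\tfrac12\lambda^2\zeta^2+\vartheta_0\Big),\qquad\zeta(x)=\psi_x'(g(x)+\bar t).$$
Let $\zeta_a$ be the weighted mean of these functions $\zeta$. Put $\bar\xi=\sum_aB_{L,a}\zeta_a$. Then $|\bar\xi|\le\eta$.

Take any $y\in H^2(\mathbb T)$, with projections $P_{j,a}$ as in Lemma 3.3. Let $U_j$ be the primed sum over $a$ of the weighted means of $\ell^\circ(P_{j,a})$. By (5.4),
$$\ell(P)\le\ell^\circ(P')+\tfrac12|P'-P|^2_{j,a}\qquad\text{for all }P,P'.$$
Lemma 3.3(iii) therefore gives
$$\bar V\le U_0+c\|y\|_{H^2}^2,\qquad U_j\le U_{j+1}+c\|y\|_{H^2}^2 .$$
For any $f\in L^2(\tilde\omega)$, Jensen's and Young's inequalities give
$$U_L\le\int_{\mathbb T}\bar\xi(g+f)+\vartheta_0+\frac1{2\lambda^2}{\sum_a}'\int_{\tilde\omega}B_{L,a}\,|P_{L,a}(x_{L,a})-f|^2 .$$
The number $P_{L,a}(x_{L,a})$ is the mean of $y$ over $Q_{L,a}$. By Poincaré's inequality and $h_L\le\lambda$, the last term is at most
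$$c\|y\|_{H^1}^2+c\lambda^{-2}\|f-y\|^2_{L^2(\tilde\omega)}.$$
Minimizing over $y$ gives
$$\bar V-\vartheta_0\le\int_{\mathbb T}\bar\xi(g+f)+cL|f|_+^2 .$$
Minimizing over $f$ then gives
$$\bar V-\vartheta_0\le\int_{\mathbb T}\bar\xi g-\frac{|\bar\xi|_-^2}{cL}.$$

Symmetrize $\bar\xi$, which preserves this inequality, and set $\xi=-\bar\xi/(c_7L)$ with $c_7\ge1$ large. Then $|\xi|\le\eta$, and Lemma 2.1 gives
$$\bar V\le-2^Nc_7L\,q(\xi)+\vartheta_0.\tag{5.7}$$
By (5.6) and (5.7), condition (4.2) holds with $\bar q=c_6L\bar V$ and $\kappa=2^Nc_6c_7L^2$, provided we take $c_5=c_6$. ∎

**Corollary 5.3.** *Assume* (A) *or* (B), *and let $0<\lambda\le1$, $0<\varepsilon\le\frac12$. Algorithm 4.1, with the steps of Theorem 5.1 and $L\simeq\log(2/\lambda)$, finds a control within $L^2$-distance $\varepsilon$ of $u_\lambda$. It uses at most*
$$c\,\log^{10}(2/\lambda)\,\log(1/\varepsilon)$$
*solves of the unconstrained optimality system. The number of local operations is polynomial in $\log(2/\lambda)$ and $\log(1/\varepsilon)$.*

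*Proof.* Enlarge $L_0$ so that $\kappa=cL^2\le2^L$, and apply Theorem 4.2. It remains to bound $\Lambda$.

By (2.6), $\|s(\eta)\|_\infty\le c(1+\|\eta\|_\infty)$. Moreover,
$$z-\hat\eta\le c\rho\le c\lambda^{-2}(1+\|\hat\eta\|_\infty),\qquad\frac{\mu w_t}\eta\le\frac{2^T(|\hat s|+\rho)}\theta .$$
An update in (S3) at most doubles the largest $L^\infty$-norm reached so far. After $k$ steps, $\mu\ge2^{-k}\Delta_0/M$. We may therefore take $\log\Lambda\le cL(k+1)$ in step $k$. ∎

## 6. The pure state constraint

Let $\bar u$ be the solution of (2.1)–(2.2) for $\lambda=0$. Since $\lambda$ enters Corollary 5.3 only through its logarithm, any algebraic estimate of the regularization error is sufficient. We derive one by the usual comparison of feasible controls, cf. [15, Section 7]. The uniform bound on the controls assumed there is not needed.

**Lemma 6.1.** *If $y_c$ is Hölder continuous on $\bar\omega$, there is $\beta>0$ such that $\|u_\lambda-\bar u\|\le c\lambda^\beta$ for $0<\lambda\le1$.*

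*Proof.* By (2.3), Slater's condition holds. The pure problem thus has a multiplier $\bar\eta$ that is a finite measure on $\bar\omega$, cf. [3], and
$$\nu\bar u=S^*\bar\eta-S(S\bar u-y_d).$$
Since $S$ maps $L^{5/3}$ boundedly into $C(\bar\Omega)$, it follows that $\bar u\in L^{5/2}$.

Let $\tilde u$ be the truncation of $\bar u$ at $\pm\lambda^{-4/5}$. Then
$$\|\tilde u-\bar u\|+\lambda\|\tilde u\|_\infty\le c\lambda^{1/5}.$$
Hence $\tilde u+c\lambda^{1/5}u_0$ satisfies the mixed constraint, and
$$J(u_\lambda)\le J(\bar u)+c\lambda^{1/5}.$$
In particular, $u_\lambda$ is bounded in $L^2(\Omega)$, and $Su_\lambda$ is bounded in $H^2(\omega)$.

The function $f=(y_c-Su_\lambda)_+$ is therefore bounded in $C^{0,\gamma}(\bar\omega)$ for some $\gamma>0$. It also satisfies $\|f\|_{L^2(\omega)}\le\lambda\|u_\lambda\|$. Since $\omega$ is a Lipschitz domain, interpolation gives
$$\|f\|_\infty\le c\lambda^{2\gamma/(2\gamma+N)}.$$
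The control $u'=u_\lambda+\|f\|_\infty u_0$ satisfies the pure constraint. Strong convexity yields
$$\tfrac\nu2\|u'-\bar u\|^2\le J(u')-J(\bar u)\le c\big(\lambda^{1/5}+\|f\|_\infty\big),$$
and the claim follows. ∎

**Theorem 6.2.** *Assume* (A) *or* (B), *and let $y_c$ be Hölder continuous on $\bar\omega$. For every $\lambda\in[0,1]$ and $0<\varepsilon\le\frac12$, the optimal control of (2.1)–(2.2) can be computed to $L^2$-accuracy $\varepsilon$ with at most*
$$c\,\log^{11}(1/\varepsilon)$$
*interior point steps. Each step uses one solve of the unconstrained optimality system. The total number of local operations is polynomial in $\log(1/\varepsilon)$. All bounds are independent of $\lambda$.*

*Proof.* By Lemma 6.1, there is $\lambda_\varepsilon\simeq\varepsilon^{1/\beta}$ in $(0,1]$ such that the optimal controls for all parameters in $[0,\lambda_\varepsilon]$ lie within $\varepsilon/2$ of each other. Apply Corollary 5.3 with parameter $\max(\lambda,\lambda_\varepsilon)$ and accuracy $\varepsilon/2$. ∎

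**Remark.** These are complexity results in exact arithmetic with exact solves of the linear optimality system. The exponents and the table sizes in Section 5 are large, and we make no claim about practical performance. The iterates are interior for the multiplier, so the associated controls need not be feasible. Our analysis makes no assertion about the short step Newton method of [15] itself.

## REFERENCES

[1] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[2] J. H. Bramble, J. E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 55:1–22, 1990.

[3] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, 24:1309–1318, 1986.

[4] L. Chen, R. Peng, and D. Wang. 2-norm flow diffusion in near-linear time. In *Proc. 62nd IEEE FOCS*, 2021.

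[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.

[6] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *Proc. 58th IEEE FOCS*, 2017.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[8] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 28:1641–1705, 2018.

[9] P. Indyk and N. Thaper. Fast image retrieval via embeddings. In *3rd International Workshop on Statistical and Computational Theories of Vision*, 2003.

[10] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

[11] Y. T. Lee and A. Sidford. Path finding methods for linear programming. In *Proc. 55th IEEE FOCS*, 2014.

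[12] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[13] J. Park. Additive Schwarz methods for fourth-order variational inequalities. arXiv:2301.07260, 2023.

[14] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Math. Program.*, 52:359–375, 1991.

[15] U. Prüfert, F. Tröltzsch, and M. Weiser. The convergence of an interior point method for an elliptic control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 39:183–218, 2008.

[16] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21:291–300, 1946.

[17] A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20:1002–1031, 2009.

[18] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

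[19] M. Ulbrich, S. Ulbrich, and M. Heinkenschloss. Global convergence of trust-region interior-point algorithms for infinite-dimensional nonconvex minimization subject to pointwise bounds. *SIAM J. Control Optim.*, 37:731–764, 1999.
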